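# Sequential Fairness from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Ratz and Charpentier (2024) describe the best regression function under Demographic Parity with several sensitive attributes. Its distribution is a Wasserstein barycenter, and it can be reached by treating the attributes one at a time, in any order. We give a short, self-contained proof of this theorem. Optimality and uniqueness follow from one pointwise identity, which splits the extra loss of any fair competitor into a term of mean zero and a nonnegative term. No rearrangement inequality or theorem on optimal maps is used. The order is irrelevant because every step preserves each individual's rank within their group. We prove the theorem in the sense required by its original proof: parity holds jointly, and each step conditions on the attributes not yet treated. With the marginal definitions printed in the body of that article the statement is false, as explicit examples show. Its extension to approximate fairness also fails as stated, and we prove a replacement.

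## Introduction

A score satisfies Demographic Parity (DP) when its distribution is the same in every sensitive group. With Multiple Sensitive Attributes (MSA), the groups are intersections, and a score may pass the test for each attribute while failing it for their combinations (Kearns et al. 2018). Hu, Ratz and Charpentier (2024), hereafter HRC, proposed to remove such disparities attribute by attribute. Their main theorem, Propositions 4 and 5 of that article, makes two claims: *i)* the best fair predictor is obtained by averaging the group-wise quantile functions, and *ii)* every order of correction ends at this predictor.

The second claim is a regrouping of a finite sum. The difficulty lies in the first, since the fair predictors do not form a convex set and the usual projection argument is unavailable. Existing proofs turn to optimal transport at this point. We replace that step by a direct computation.

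### Main Contributions

- We obtain optimality and uniqueness from one identity, Eq. (6), assuming only non-atomic scores with finite second moments. The barycenter formula and the optimality of the monotone coupling, which earlier proofs take as inputs, come out as consequences.
- We prove independence of the order for any number of arbitrarily dependent attributes, for the predictors as well as their distributions.
- We give counterexamples to the marginal wording of the theorem and to its approximate version (HRC, Proposition 6). For the latter we prove a substitute with a different unfairness measure.

Statements come first, followed by the counterexamples. The proofs are in the supplementary materials, whose Part A contains the whole proof of the main theorem.

### Related Work

For one attribute, the formula for the optimal fair predictor is due to Chzhen et al. (2020a) and Le Gouic, Loubes and Rigollet (2020). Both use optimal transport maps to convert the regression problem into a barycenter problem, and then quote its solution from Agueh and Carlier (2011). HRC follow this route and add the associativity of univariate barycenters.

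The shortest argument we know of has two stages. It first restricts attention to increasing functions of the within-group rank, and then minimizes rank by rank. Feng et al. (2026) carry this out for general losses. The first stage rests on the optimality of the monotone coupling or, as Delbaen and Majumdar (2022) remark, on the Hardy–Littlewood–Pólya rearrangement inequality. Uniqueness of the predictor also requires the equality case. Our argument has one stage and needs neither result, because it compares the candidate directly with an arbitrary competitor.

Its ingredients have precedents. The idea that monotone maps averaging to the identity certify a barycenter goes back to Knott and Smith (1994), Rüschendorf and Uckelmann (2002) and Agueh and Carlier (2011). Our mean-zero term is an explicit univariate instance of this dual certificate. We build the maps as in Denneberg's (1994, Proposition 4.5) representation of comonotone variables as functions of their sum. Lagrange multipliers for discretized DP constraints appear in Chzhen et al. (2020b), and the regrouping of weights is HRC's. What we contribute is the short proof obtained by applying the certificate to the predictors themselves.

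### Notation

The features are $\boldsymbol X$, and the sensitive attributes $\boldsymbol A=(A_1,\dots,A_r)$ take values in a finite set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_r$. Values of probability zero are omitted throughout. We identify a predictor $f$ with the random variable $f(\boldsymbol X,\boldsymbol A)$, up to null sets, and write $\|\cdot\|$ for the $L^2$ norm.

For $S\subset\{1,\dots,r\}$, put $A_S=(A_i)_{i\in S}$. The law of $f$ is $\nu_f$. Its law, distribution function (CDF) and quantile function given $A_S=a_S$ are $\nu_{f|a_S}$, $F_{f|a_S}$ and $Q_{f|a_S}$. We abbreviate $\mathbb P(\boldsymbol A=\boldsymbol a)$ to $p_{\boldsymbol a}$, and write $p_{\boldsymbol a|a_S}$ and $p_{a_i|a_S}$ for the conditional probabilities given $A_S=a_S$.

## Background on Ranks and Barycenters

### Quantiles and Ranks

The quantile function of a CDF $F$ is $Q(u)=\inf\{z:F(z)\ge u\}$, for $0<u<1$. We use the probability integral transform in both directions (see van der Vaart 1998, Section 21.1).

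- **(Q1)** If $Z$ has a non-atomic law with CDF $F$, then its *rank* $F(Z)$ is uniform on $(0,1)$ and $Z=Q(F(Z))$ almost surely. Moreover, $Q$ is strictly increasing and left-continuous.
- **(Q2)** If $U$ is uniform and $q$ is strictly increasing and left-continuous, then $q(U)$ has a non-atomic law, its quantile function is $q$, and its rank is $U$.

The second fact is read off from $\mathbb P(q(U)\le q(u))=u$.

### Wasserstein Barycenter

For laws $\nu,\nu'$ on $\mathbb R$ with finite second moments, $\mathcal W_2^2(\nu,\nu')$ is the least value of $\mathbb E(Z-Z')^2$ over all couplings $Z\sim\nu$, $Z'\sim\nu'$. It is attained, by compactness (Villani 2009, Theorem 4.1). A barycenter $\mathrm{Bar}(p_a,\nu_a)_a$ is a minimizer of $\nu\mapsto\sum_a p_a\mathcal W_2^2(\nu_a,\nu)$. We take nothing else from transport theory, and part (a) below does not use even this.

**Proposition 1 (Nearest independent variable).** *Let $A$ take finitely many values, with probabilities $p_a>0$. Let $Z\in L^2$ have non-atomic conditional laws $\nu_a$ given $A=a$, with CDFs $F_a$ and quantile functions $Q_a$. Set*
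$$Q=\sum_a p_aQ_a,\qquad U=F_A(Z),\qquad B=Q(U).$$

*(a) Among all $G\in L^2$ independent of $A$, the variable $B$ is the almost surely unique minimizer of $\mathbb E(G-Z)^2$.*

*(b) The barycenter $\mathrm{Bar}(p_a,\nu_a)_a$ exists, is unique, and has quantile function $Q$.*

The proof writes $Z=T_A(B)$, with nondecreasing maps $T_a$ whose weighted average is the identity. Integrating $t-T_a(t)$ gives a group-dependent function whose mean vanishes on every variable independent of $A$. Once this is subtracted from the loss, $B$ is optimal outcome by outcome.

## Problem Formulation

### Risk Measure

Let $Y\in L^2$ be the response, and let $\mathcal F$ be the set of all square-integrable predictors. The risk is $\mathcal R(f)=\mathbb E(Y-f)^2$. With $f^*=\mathbb E[Y\mid\boldsymbol X,\boldsymbol A]$, orthogonality gives
$$\mathcal R(f)=\mathcal R(f^*)+\|f-f^*\|^2.\tag{1}$$

**Assumption 2.** *Each law $\nu_{f^*|\boldsymbol a}$ is non-atomic.*

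HRC impose this condition on the competing predictors as well. The main theorem does not need that restriction.

### Fairness Constraint

**Definition 3 (Joint Demographic Parity).** *A predictor is fair if it is independent of $\boldsymbol A$, that is, if $\nu_{f|\boldsymbol a}$ does not depend on $\boldsymbol a$.*

This is the constraint that leads to the barycenter over all of $\mathcal A$ in HRC's proof. Their main text writes the constraint as $\mathcal U(f)=0$, where
$$\mathcal U(f)=\sum_{i=1}^r\max_{a_i}\int_0^1|Q_f(u)-Q_{f|a_i}(u)|\,du.\tag{2}$$
That condition only asks for independence from each $A_i$ separately, and the theorem is false under it (Case 1 below).

### Correction Steps

Let $S$ index the attributes not yet treated, and let $i\in S$. To treat $A_i$, apply the single-attribute correction within each stratum of the other untreated attributes:
$$(C_{i,S}f)(\boldsymbol x,\boldsymbol a)=\Big(\sum_{a_i'}p_{a_i'|a_{S\setminus i}}\,Q_{f|a_i',a_{S\setminus i}}\Big)\circ F_{f|a_S}\big(f(\boldsymbol x,\boldsymbol a)\big).\tag{3}$$
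The corresponding operation on families of laws removes the index $a_i$:
$$\mu_{\mathcal A_i}:\ (\nu_{a_S})_{a_S}\longmapsto\Big(\mathrm{Bar}\big(p_{a_i|a_{S\setminus i}},\,\nu_{a_i,a_{S\setminus i}}\big)_{a_i}\Big)_{a_{S\setminus i}}.\tag{4}$$
As an argument of these operators, $\nu_{f^*}$ stands for the family $(\nu_{f^*|\boldsymbol a})_{\boldsymbol a}$. The global barycenter is $\mu_{\mathcal A}(\nu_{f^*})=\mathrm{Bar}(p_{\boldsymbol a},\nu_{f^*|\boldsymbol a})_{\boldsymbol a}$.

Eq. (4), with its conditional weights, is the operation used in HRC's appendix. Their main text, like Fernandes Machado et al. (2025), instead composes the *marginal steps* $C_{i,\{i\}}$, which ignore the other attributes. The theorem is false for those steps (Cases 1 and 2 below).

## Optimal Fair Prediction with MSA

The next two propositions form the main theorem. They carry the same numbers as in HRC.

**Proposition 4 (The optimal fair predictor).** *Under Assumption 2, the risk has an almost surely unique minimizer among the fair predictors in $\mathcal F$, namely*
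$$f_B(\boldsymbol x,\boldsymbol a)=\Big(\sum_{\boldsymbol a'}p_{\boldsymbol a'}Q_{f^*|\boldsymbol a'}\Big)\circ F_{f^*|\boldsymbol a}\big(f^*(\boldsymbol x,\boldsymbol a)\big).$$
*Its law is $\mu_{\mathcal A}(\nu_{f^*})$. This law is non-atomic, and it has a density if the laws $\nu_{f^*|\boldsymbol a}$ do.*

By the last sentence, $f_B$ is also the minimizer in the smaller class considered by HRC.

**Proposition 5 (Every order gives the optimum).** *Under Assumption 2, let $\sigma$ be any permutation of $\{1,\dots,r\}$ and put $S_k=\{\sigma(1),\dots,\sigma(k)\}$. Then*
$$\mu_{\mathcal A}(\nu_{f^*})=\mu_{\mathcal A_{\sigma(1)}}\circ\dots\circ\mu_{\mathcal A_{\sigma(r)}}(\nu_{f^*})$$
*and, almost surely,*
$$f_B=C_{\sigma(1),S_1}\cdots C_{\sigma(r),S_r}f^*.$$
*When the attributes in $S$ remain to be treated, the current predictor is $\mathbb E[f^*\mid U,A_S]$, where $U=F_{f^*|\boldsymbol A}(f^*)$.*

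The mechanism therefore keeps each individual's rank $U$ and averages out one attribute per step. It ends at $f_B=\mathbb E[f^*\mid U]$.

## Extension to Approximate Fairness

HRC's Proposition 6 asserts that partial corrections are optimal when $\mathcal U$ need only be reduced by prescribed factors. This fails already for $r=1$ (Case 3 below). The result of Chzhen and Schreuder (2022) from which it is derived concerns a quadratic unfairness measure, not Eq. (2).

A version with one tolerance per attribute does hold if unfairness is measured by the size of the corrections. Given tolerances $\varepsilon_k\in[0,1]$, label the attributes so that $\varepsilon_1\le\dots\le\varepsilon_r$. For $f\in\mathcal F$ with non-atomic laws $\nu_{f|\boldsymbol a}$, set
$$f^{(0)}=f,\qquad f^{(k)}=C_{k,\{k,\dots,r\}}f^{(k-1)},\qquad\mathcal D_k(f)=\|f^{(k-1)}-f^{(k)}\|.$$
The numbers $\mathcal D_k(f)$ depend on the labeling. They all vanish exactly when $f$ is fair.

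**Proposition 6 (Attribute-wise trade-off).** *Under Assumption 2, the predictor*
$$f_B^{\boldsymbol\varepsilon}=f_B+\sum_{k=1}^r\varepsilon_k\big(f^{*(k-1)}-f^{*(k)}\big)$$
*minimizes the risk among all such $f$ that satisfy $\mathcal D_k(f)\le\varepsilon_k\mathcal D_k(f^*)$ for every $k$. Its excess risk is $\sum_k(1-\varepsilon_k)^2\mathcal D_k(f^*)^2$.*

For $r=1$ this is the interpolation of Chzhen and Schreuder (2022, Proposition 4.1), with weights $p_a$ and their parameter $\alpha=\varepsilon_1^2$.

## Case Studies on Synthetic Models

In each model, $X$ is uniform on $(0,1)$ and independent of $\boldsymbol A$, and $Y=f^*$. All group-wise laws of $f^*$ have densities and bounded support. Part B of the supplementary materials gives the computations for Cases 2 and 3.

**Case 1: marginal parity does not give the barycenter.** Let $A_1,A_2$ be independent uniform signs and $f^*=X+A_1A_2$. Then $f^*$ is independent of each attribute separately. So $f^*$ itself minimizes the risk under $\mathcal U(f)=0$, and both marginal steps leave it unchanged. The barycenter, however, is the law of $f_B=X$.

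**Case 2: marginal steps do not commute.** Let $A_1,A_2$ each be uniform on $\{0,1\}$, with $\mathbb P(A_1=A_2)=3/4$, and let $f^*=X+A_1$. The marginal steps in the order $A_1,A_2$ produce $X+1/2$. In the order $A_2,A_1$ they produce a score with essential infimum $1/3$. The two outputs have different laws.

**Case 3: partial correction is not optimal for $\mathcal U$.** Let $r=1$, let $A$ be a uniform sign, and let $f^*=2X+A(1+X)$. Under the constraint $\mathcal U(f)\le\frac12\mathcal U(f^*)$, the unique optimum is $f^*-\frac34A$, with excess risk $9/16$. The partial correction $\frac12(f^*+f_B)$ has a different law and the larger excess risk $7/12$.

## Conclusion

The optimal fair predictor can be verified with one integral identity, and the sequential mechanism reaches it because ranks are preserved. The conditioning in each step cannot be dropped in general. This matters for estimation: the first step needs the quantiles of every intersectional group, and the cheaper marginal steps do not carry the same guarantee.

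## Supplementary Materials

Part A proves the main theorem. Part B covers approximate fairness and the examples, and is not used in Part A.

### A. Proof of main results

**Proof of Proposition 1(a).** By (Q1) in each group, $U$ is uniform and independent of $A$, and $Z=Q_A(U)$. Hence $B$ is independent of $A$. It is square-integrable because each $Q_a$ is.

For $u<v$ we have $0\le p_a\big(Q_a(v)-Q_a(u)\big)\le Q(v)-Q(u)$. So $T_a(Q(u)):=Q_a(u)$ defines a nondecreasing Lipschitz function on the range of $Q$. Extend it by continuity to the closure of the range, affinely across bounded gaps, and with slope one on unbounded gaps. The resulting maps $T_a:\mathbb R\to\mathbb R$ are nondecreasing and Lipschitz, and
$$Z=T_A(B),\qquad\sum_a p_aT_a(t)=t\quad\text{for all }t\in\mathbb R.\tag{5}$$
The second equality holds on the range of $Q$ by definition, and each extension preserves it.

Put $\psi_a(y)=2\int_0^y(t-T_a(t))\,dt$. These functions grow at most quadratically, and $\sum_ap_a\psi_a=0$. Therefore $\mathbb E\,\psi_A(G)=\mathbb E\sum_ap_a\psi_a(G)=0$ for every $G\in L^2$ independent of $A$, including $G=B$. Since $(G-Z)^2-(B-Z)^2=2\int_B^G(t-Z)\,dt$, Eq. (5) gives
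$$\boxed{(G-Z)^2-(B-Z)^2=\psi_A(G)-\psi_A(B)+2\int_B^G\big(T_A(t)-T_A(B)\big)\,dt.}\tag{6}$$
The $\psi$ terms have mean zero. The integral is nonnegative, whichever of $B$ and $G$ is larger, because $T_A$ is nondecreasing. Thus $\mathbb E(G-Z)^2\ge\mathbb E(B-Z)^2$.

If equality holds, the integral vanishes almost surely. On $\{G\ne B\}$ we then have $T_A(t)=Z$ for every $t$ between $B$ and $G$, so $Z$ lies in the countable set $\bigcup_aT_a(\mathbb Q)$. As $Z$ has no atoms, $\mathbb P(G\neq B)=0$. ∎

**Proof of Proposition 1(b).** Let $\bar\nu$ be the law of $B$, whose quantile function is $Q$ by (Q2). Let $\nu$ be any law with finite second moment. On a new probability space, draw $A$ with probabilities $p_a$, and given $A=a$ draw $(Z,G)$ from an optimal coupling of $\nu_a$ and $\nu$. Then $G$ is independent of $A$, and part (a) on this space gives
$$\sum_ap_a\mathcal W_2^2(\nu_a,\nu)=\mathbb E(G-Z)^2\ge\mathbb E(B-Z)^2\ge\sum_ap_a\mathcal W_2^2(\nu_a,\bar\nu).$$
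The last inequality holds because, given $A=a$, the pair $(Z,B)$ couples $\nu_a$ and $\bar\nu$. Equality throughout forces $G=B$, and hence $\nu=\bar\nu$. ∎

**Proof of Proposition 4.** Apply Proposition 1 with $Z=f^*$ and $A=\boldsymbol A$, so that $B=f_B$, and use Eq. (1). The law of $B$ is non-atomic by (Q2). If $\nu_{f^*|\boldsymbol a}$ has a density and $N$ is a Lebesgue-null Borel set, then the Lipschitz image $T_{\boldsymbol a}(N)$ is null, so
$$\mathbb P(B\in N)=\mathbb P(B\in N\mid\boldsymbol A=\boldsymbol a)\le\nu_{f^*|\boldsymbol a}(T_{\boldsymbol a}(N))=0.\qquad∎$$

**Proof of Proposition 5.** For $S\subset\{1,\dots,r\}$, define
$$q_{a_S}=\sum_{\boldsymbol a'}p_{\boldsymbol a'|a_S}\,Q_{f^*|\boldsymbol a'},\qquad g_S=q_{A_S}(U).$$
Then $g_{\{1,\dots,r\}}=f^*$ and $g_\emptyset=f_B$. Since $U$ is independent of $\boldsymbol A$, we also have $g_S=\mathbb E[f^*\mid U,A_S]$.

Each $q_{a_S}$ is strictly increasing and left-continuous. By (Q2), given $A_S=a_S$, the predictor $g_S$ has a non-atomic law, quantile function $q_{a_S}$ and rank $U$. For $i\in S$, the law of total probability gives
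$$\sum_{a_i}p_{a_i|a_{S\setminus i}}\,q_{a_i,a_{S\setminus i}}=q_{a_{S\setminus i}}.$$
By Eq. (3), this says that $C_{i,S}\,g_S=g_{S\setminus i}$. By Proposition 1(b), it also says that $\mu_{\mathcal A_i}$ sends the family with quantile functions $(q_{a_S})$ to the family with quantile functions $(q_{a_{S\setminus i}})$. Removing the indices in any order therefore ends at $g_\emptyset=f_B$ and at its law $\mu_{\mathcal A}(\nu_{f^*})$. ∎

### B. Additional proofs and computations

**The monotone coupling as a consequence.** Let $Z_0,Z_1\in L^2$ have non-atomic laws with quantile functions $Q_0,Q_1$. Take a uniform $A\in\{0,1\}$ independent of the pair. Proposition 1(a) with $Z=Z_A$ and $G=(Z_0+Z_1)/2$ reads, after multiplication by four,
$$\mathbb E(Z_0-Z_1)^2\ge\int_0^1(Q_0(u)-Q_1(u))^2\,du.\tag{7}$$

**Proof of Proposition 6.** Let $U=F_{f^*|\boldsymbol A}(f^*)$ and $P_k=\mathbb E[\,\cdot\mid U,A_{k+1},\dots,A_r]$ for $0\le k\le r$. The operators $\Delta_k=P_{k-1}-P_k$ and $P_r$ are projections onto mutually orthogonal subspaces of $L^2$. By Proposition 5, $f^{*(k)}=P_kf^*$.

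For a predictor $f$ with non-atomic group-wise laws, put $\tilde f=Q_{f|\boldsymbol A}(U)$. The proof of Proposition 5 applies equally to $f$, with its own rank $V=F_{f|\boldsymbol A}(f)$. Since $(V,\boldsymbol A)$ and $(U,\boldsymbol A)$ have the same law, $\mathcal D_k(f)=\|\Delta_k\tilde f\|$.

Suppose $f$ satisfies the constraints. Apply Eq. (7) in each group, then Bessel's inequality, then the triangle inequality:
$$\|f^*-f\|^2\ge\|f^*-\tilde f\|^2\ge\sum_k\|\Delta_kf^*-\Delta_k\tilde f\|^2\ge\sum_k(1-\varepsilon_k)^2\mathcal D_k(f^*)^2.$$
The predictor $h=f_B^{\boldsymbol\varepsilon}$ attains this bound, because $f^*-h=\sum_k(1-\varepsilon_k)\Delta_kf^*$.

It remains to check that $h$ is admissible. With $\varepsilon_0=0$ and $\varepsilon_{r+1}=1$, it is the convex combination $\sum_{k=0}^r(\varepsilon_{k+1}-\varepsilon_k)P_kf^*$. In each group it is therefore a strictly increasing, left-continuous function of $U$. By (Q2), its group-wise laws are non-atomic and $\tilde h=h$. Hence $\mathcal D_k(h)=\|\Delta_kh\|=\varepsilon_k\mathcal D_k(f^*)$. Eq. (1) completes the proof. ∎

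**Computation for Case 2.** The marginal step for $A_1$ turns $f^*$ into $X+1/2$. This is independent of $\boldsymbol A$, so the step for $A_2$ leaves it unchanged.

In the other order, the first step returns $q(V)$, where $V=F_{f^*|A_2}(f^*)$ and $q=\frac12(Q_{f^*|A_2=0}+Q_{f^*|A_2=1})$. The rank $V$ is as follows.

| $(A_1,A_2)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $V$ | $3X/4$ | $X/4$ | $(3+X)/4$ | $(1+3X)/4$ |

The function $q$ is continuous and strictly increasing, with $q(v)=\frac12(\frac43v+4v)=\frac83v$ for $v\le1/4$. So $q(V)$ has essential infimum $0$ given $A_1=0$, and $q(1/4)=2/3$ given $A_1=1$. The second step averages these two conditional quantile functions with equal weights. Its output thus has essential infimum $1/3$.

**Computation for Case 3.** The area between two quantile functions equals the area between the corresponding CDFs, and $F_f=\frac12(F_{f|1}+F_{f|-1})$. Hence
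$$\mathcal U(f)=\frac12\int_0^1|Q_{f|1}(u)-Q_{f|-1}(u)|\,du\ge\mathbb E[Af].$$
The formula gives $\mathcal U(f^*)=\mathbb E[Af^*]=3/2$ and $\mathcal U(f^*-\frac34A)=3/4$. By Cauchy–Schwarz, any $f$ with $\mathcal U(f)\le3/4$ satisfies
$$\|f^*-f\|\ge\mathbb E[A(f^*-f)]\ge\tfrac34,$$
with equality throughout only for $f=f^*-\frac34A$. This optimum has essential supremum $13/4$.

Since $f_B=2X$, the partial correction is $2X+\frac12A(1+X)$. Its essential supremum is $3$, and its excess risk is $\frac14\mathbb E(1+X)^2=7/12$.
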